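# A Short Proof That Influence Diagrams of Bounded Treewidth and Cardinality Are Approximable

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting an optimal strategy for an influence diagram is NP-hard even when the treewidth and the cardinality of the variables are bounded. Mauá, de Campos and Zaffalon showed that this case has a fully polynomial-time approximation scheme. We give a shorter proof. We run variable elimination on sets of potentials, thin each set on a uniform grid, and follow a single number, the best expected utility that is still attainable. The argument needs no transformation of the diagram, no logarithms and no lower bound on the numbers that arise. As a by-product, the number of arithmetic operations is bounded independently of the probabilities and rewards.

## 1 INTRODUCTION

An influence diagram describes a decision problem by local probability and reward tables attached to a directed acyclic graph [8]. When the decisions need not be totally ordered and past observations may be forgotten [9], finding an optimal strategy is hard even on very simple graphs. The problem is NP-hard for treewidth two and ternary variables, and if the cardinalities are unbounded it is NP-hard to approximate at bounded treewidth [11].

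Mauá, de Campos and Zaffalon [12, Theorem 7] proved that bounding both the treewidth and the cardinalities yields a fully polynomial-time approximation scheme. They first reduce the diagram to one with a single value variable while controlling the treewidth. They then propagate sets of potentials over a binary tree decomposition, replacing each set by an *$\alpha$-covering*, a subset that dominates every discarded potential entry by entry up to a factor $\alpha$. An induction over subtrees compares the surviving potentials with those of an optimal strategy. The coverings come from a logarithmic grid, in the manner of Papadimitriou and Yannakakis [15], so zero entries need separate care and the smallest positive entry must be bounded from below. An earlier preprint by the same authors [11, Section 4] avoids the initial reduction by working with probability–utility pairs, but also rests on coverings. Related schemes exist for MAP inference [4] and for credal networks [13].

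In this paper we show that coverings are unnecessary. Once all other choices are fixed, the expected utility is a nonnegative linear function of any one potential. A pruned set therefore only has to nearly preserve the *maximum* of each such function, and a uniform grid achieves this for a one-line reason. Each pruning can then be analyzed on its own, and the induction over subtrees disappears along with the logarithmic grid.

The ingredients are known. Elimination with sets of potentials and the rule for multiplying pairs are taken from [11, 12]; the latter is also Eisner's expectation semiring [6]. Mauá and de Campos [10] use linearity to discard convex combinations of potentials. Our Lemma 2 is a variant of the grid bound of Nanongkai et al. [14] for regret-minimizing subsets of a database. Such subsets are close relatives of $\epsilon$-kernels [1] and approximate convex Pareto sets [5], and Fu [7] has recently used repeated compression that preserves support functions to approximate total variation distances. Our contribution is the proof obtained by putting these ingredients together, which to our knowledge is new. The only outside result it invokes is Bodlaender's algorithm for tree decompositions [3].

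## 2 INFLUENCE DIAGRAMS AND STRATEGIES

Suppose that two technicians service a machine in turn, each seeing only the reading of her own sensor. The condition of the machine and the readings are *chance variables*, the two repairs are *decision variables*, and the revenue earned after each repair is a *value variable*.

In general, an *influence diagram* is a directed acyclic graph whose nodes are divided into sets $\mathcal C$, $\mathcal D$ and $\mathcal V$ of chance, decision and value variables, where value variables have no children. We write $\mathtt{Pa}(X)$ for the parents of $X$ and put $\mathtt{Fa}(X)=\mathtt{Pa}(X)\cup\{X\}$. Each $C\in\mathcal C$ comes with a table $P(C|\mathtt{Pa}(C))$, and each $V\in\mathcal V$ with a reward table $U_V(\mathtt{Pa}(V))$. The entries are fractions written in binary. We let $n=|\mathcal C|+|\mathcal D|+|\mathcal V|$, let $b\ge n$ be the size of the diagram in bits, and let $\kappa$ bound the number of states of each chance or decision variable. Neither no-forgetting nor regularity is required.

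### 2.1 The Approximation Problem

A *strategy* $\mathcal S$ consists of a *policy* $P(D|\mathtt{Pa}(D))$ for each $D\in\mathcal D$. Its expected utility is

$$
\mathrm E_{\mathcal S}=\sum_{\mathcal C\cup\mathcal D}\ \Big(\prod_{X\in\mathcal C\cup\mathcal D}P(X|\mathtt{Pa}(X))\Big)\Big(\sum_{V\in\mathcal V}U_V\Big),
$$

where the outer sum runs over all assignments to the chance and decision variables. The maximum over all strategies is denoted by MEU. A policy is *pure* if its entries are zeros and ones. Since $\mathrm E_{\mathcal S}$ is affine in each conditional distribution of each policy, these distributions can be replaced one at a time by point masses without decreasing it. Hence pure policies attain MEU.

A *fully polynomial-time approximation scheme* takes a diagram and a number $0<\epsilon\le 1$, and returns a strategy with $\mathrm{MEU}\le(1+\epsilon)\mathrm E_{\mathcal S}$ in time polynomial in $b$ and $1/\epsilon$. This calls for a sign convention, as no such strategy exists when $\mathrm{MEU}<0$. In [12] the utility is normalized to lie in $[0,1]$. We assume only that the rewards are nonnegative, and Section 4.1 treats rewards of either sign.

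A *tree decomposition* of a diagram is a tree whose nodes carry subsets of $\mathcal C\cup\mathcal D$, called *bags*, with two properties. Each set $\mathtt{Fa}(X)$, for $X\in\mathcal C\cup\mathcal D$, and each set $\mathtt{Pa}(V)$, for $V\in\mathcal V$, lies in some bag. The nodes whose bags contain any given variable form a connected subtree. The diagram has *treewidth* at most $\omega$ if it has a decomposition whose bags have at most $\omega+1$ variables. For fixed $\omega$, such a decomposition can be found in linear time whenever it exists [3], and it then has $O(n)$ nodes.

## 3 FINDING NEARLY OPTIMAL STRATEGIES

We first write the expected utility as a sum of products. Let $t$ be a symbol with $t^2=0$, that is, let us compute in the commutative ring $\mathbb Q[t]/(t^2)$, and let $[t]z$ denote the coefficient of $t$ in $z$. Then $\prod_V(1+tU_V)=1+t\sum_V U_V$, and so

$$
\mathrm E_{\mathcal S}=[t]\sum_{\mathcal C\cup\mathcal D}\ \prod_{X\in\mathcal C\cup\mathcal D}P(X|\mathtt{Pa}(X))\prod_{V\in\mathcal V}(1+tU_V). \tag{1}
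$$

A *potential* is a function $f=p+tu$, where $p$ and $u$ are nonnegative tables over a set of variables called the *scope* of $f$. Listing the entries of $p$ and $u$ identifies $f$ with a nonnegative vector. If the scope lies in a bag, the number of coordinates is at most

$$
d=2\kappa^{\omega+1}.
$$

The algorithm works with sets of potentials, the members of each set having the same scope. There are $n$ *initial sets*, one for each factor in (1):

- the singleton $\{P(C|\mathtt{Pa}(C))\}$ for each $C\in\mathcal C$;
- the set of pure policies for each $D\in\mathcal D$;
- the singleton $\{1+tU_V\}$ for each $V\in\mathcal V$.

The product of two sets is $\mathcal K\mathcal L=\{fg: f\in\mathcal K,\ g\in\mathcal L\}$, and its scope is the union of their scopes. To sum a variable out of a set is to sum it out of every member. Each potential carries a *label* that lists the policies from which it was computed. If a potential arises twice in a set, either label may be kept.

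Call a nonempty subset $\mathcal K'\subseteq\mathcal K$ *$\delta$-representative* if

$$
\max_{g\in\mathcal K'}w\cdot g\ \ge\ (1-\delta)\max_{f\in\mathcal K}w\cdot f\qquad\text{for every vector }w\ge0 .
$$

Algorithm 1 uses an operation $\mathrm{Prune}(\mathcal K,N)$ that returns a $(d/N)$-representative subset of $\mathcal K$. We implement it in Section 4.

---

**Algorithm 1** Finding a Nearly Optimal Strategy

**Require:** A number $\epsilon>0$, a diagram, and a tree decomposition $\mathcal T$ with bags of size at most $\omega+1$
**Ensure:** The output $\mathcal S$ satisfies $\mathrm{MEU}\le(1+\epsilon)\mathrm E_{\mathcal S}$

1. Let $N=\lceil nd(1+1/\epsilon)\rceil$.
2. Place each initial set at a node whose bag contains its scope.
3. While $\mathcal T$ is nonempty, pick a node $i$ with at most one neighbor and do the following.
   - (a) While $i$ holds two sets, replace them by their product $\mathcal K$, and then replace $\mathcal K$ by $\mathrm{Prune}(\mathcal K,N)$.
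   - (b) If $i$ holds a set, sum out the variables of its scope that lie in no other bag of $\mathcal T$, and move the result to the neighbor of $i$, if there is one.
   - (c) Delete $i$ from $\mathcal T$.
4. In the one set that is left, find a member $z$ that maximizes $[t]z$, and return its label.

---

The scope of a set always lies in the bag of the node that holds it. Indeed, a variable that survives step 3(b) lies in another remaining bag, and hence, by connectedness, in the bag of the neighbor. It follows that every potential has at most $d$ coordinates, and that a variable is summed out of a set only when it occurs in no other scope. At the last node all remaining sets are multiplied and all remaining variables are summed out, so step 4 is well defined.

**Theorem 1.** *Algorithm 1 returns a strategy $\mathcal S$ with $\mathrm{MEU}\le(1+\epsilon)\mathrm E_{\mathcal S}$.*

*Proof.* At any moment, a *selection* is a choice $f_1,\dots,f_m$ of one potential from each current set. Its *score* is

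$$
[t]\sum_{\mathcal Y}f_1\cdots f_m, \tag{2}
$$

where $\mathcal Y$ is the union of the current scopes. Let $\mu$ be the largest score. By (1), the initial scores are the expected utilities of the pure strategies, so initially $\mu=\mathrm{MEU}$.

Multiplying two sets merely groups two factors in (2). Summing out a variable that occurs in only one scope merely moves its summation onto that factor. Neither operation changes the scores, and pruning only removes selections. Thus the score of a selection is always the expected utility of the strategy formed by its labels, and $\mu$ can change only when a set is pruned.

Suppose that $\mathcal K$ is about to be pruned. Take a selection of score $\mu$, fix its members outside $\mathcal K$, and let $p'+tu'$ be their product. Completing them with $f=p+tu\in\mathcal K$ gives the score

$$
\sum_{\mathcal Y}(pu'+up')=w\cdot f,
$$

for a vector $w\ge0$ that does not depend on $f$. The maximum of $w\cdot f$ over $\mathcal K$ is $\mu$. Hence a selection of score at least $(1-d/N)\mu$ survives the pruning.

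Each product lowers the number of sets by one, so there are $n-1$ prunings. The algorithm returns a strategy that attains the final value of $\mu$, and therefore

$$
\mathrm E_{\mathcal S}\ \ge\ \Big(1-\frac dN\Big)^{n-1}\mathrm{MEU}\ \ge\ \Big(1-\frac{nd}N\Big)\mathrm{MEU}\ \ge\ \frac{\mathrm{MEU}}{1+\epsilon}.\qquad\square
$$

## 4 THE APPROXIMATION SCHEME

It remains to find small representative subsets. In Algorithm 2, inequalities between vectors are read coordinatewise.

---

**Algorithm 2** Pruning a Set

**Require:** A finite nonempty set $\mathcal K$ of nonnegative vectors of a common dimension at most $d$, and a positive integer $N$
**Ensure:** $\mathcal K'=\mathrm{Prune}(\mathcal K,N)$ is $(d/N)$-representative

1. Let $M$ be the vector with $M_j=\max_{f\in\mathcal K}f_j$, and let $\mathcal K'$ be empty.
2. For each $f\in\mathcal K$ in turn, insert $f$ into $\mathcal K'$ unless some $g\in\mathcal K'$ satisfies $f\le g+M/N$.

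---

**Lemma 2** (cf. [14])**.** *The set $\mathcal K'$ is $(d/N)$-representative and has at most $N^d$ elements.*

*Proof.* Let $w\ge0$, and let $f\in\mathcal K$ attain the largest value $\mu$ of $w\cdot f$. For each $j$, some member of $\mathcal K$ has $j$th coordinate $M_j$, so nonnegativity gives $w_jM_j\le\mu$. Hence $w\cdot M\le d\mu$. Some $g\in\mathcal K'$, possibly $f$ itself, satisfies $f\le g+M/N$, and then

$$
w\cdot g\ \ge\ \mu-\frac{w\cdot M}{N}\ \ge\ \Big(1-\frac dN\Big)\mu .
$$

For the size, cover each interval $[0,M_j]$ by $N$ closed intervals of length $M_j/N$. This covers $\mathcal K$ by at most $N^d$ boxes. No box contains two members of $\mathcal K'$, because the later one would not have been inserted. $\square$

No bound of this kind holds for $\alpha$-coverings. For $\beta>\alpha$ and any $k$, the set of vectors $(\beta^{-i},\beta^{i-k})$, $0\le i\le k$, has no $\alpha$-covering other than itself. This is why proofs by coverings have to control how small the entries become.

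The main theorem now follows by counting operations.

**Theorem 3.** *For all fixed $\omega$ and $\kappa$, strategy selection in influence diagrams of treewidth at most $\omega$ and variable cardinality at most $\kappa$ has a fully polynomial-time approximation scheme. The scheme performs $O\big(n\,(n/\epsilon)^{3d}\big)$ arithmetic operations and comparisons, where $d=2\kappa^{\omega+1}$.*

*Proof.* Compute a tree decomposition and run Algorithm 1, pruning with Algorithm 2. By Theorem 1 and Lemma 2, the output has the required expected utility.

Pure policies are vectors of zeros and ones, so an initial set has at most $2^d\le N^d$ members. Pruned sets have at most $N^d$ members, and summing out does not enlarge a set. Each of the $n-1$ products thus has at most $N^{2d}$ members, and is formed and pruned in $O(N^{3d})$ operations. Step 3(b) takes $O(N^d)$ operations per node, and labels can be stored as pointers. Since $N=O(n/\epsilon)$, the stated count follows.

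Finally, the arithmetic can be done exactly. Every potential is a product of members of distinct initial sets, with some variables summed out. Each of its coordinates is therefore a sum of at most $n\kappa^n$ products of entries taken from distinct input tables. Each such product is at most $2^b$, and the product of all input denominators, also at most $2^b$, is a common denominator. So the coordinates have $O(b)$ bits, and the numbers compared in Algorithm 2 have $O(b+\log N)$ bits. $\square$

### 4.1 Rewards of Either Sign

The proof of the main theorem is now complete. We add that a different pruning rule gives a guarantee that does not depend on how the rewards are normalized. The rule lays the grid along a basis of maximum volume, a standard device known as a barycentric spanner [2]; see also [1]. Let mEU denote the minimum expected utility over all strategies.

**Theorem 4.** *For fixed $\omega$ and $\kappa$ and arbitrary rational rewards, a strategy $\mathcal S$ with*

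$$
\mathrm{MEU}-\mathrm{mEU}\le(1+\epsilon)(\mathrm E_{\mathcal S}-\mathrm{mEU})
$$

*can be found in time polynomial in $b$ and $1/\epsilon$. In particular, $\mathrm{MEU}\le(1+\epsilon)\mathrm E_{\mathcal S}$ whenever $\mathrm{mEU}\ge0$.*

*Proof.* Run Algorithm 1, now allowing negative entries, and prune a set $\mathcal K$ as follows. Fix $h_0\in\mathcal K$, and let $r\le d$ be the dimension of the space spanned by the differences $f-h_0$, for $f\in\mathcal K$. If $r=0$, keep $h_0$. Otherwise fix a basis of this space and, by trying all $r$-tuples, find $h_1,\dots,h_r\in\mathcal K$ that maximize $|\det(h_1-h_0,\dots,h_r-h_0)|$. By Cramer's rule, every $f\in\mathcal K$ has the form

$$
f=h_0+\sum_{j=1}^r\lambda_j(f)\,(h_j-h_0),\qquad |\lambda_j(f)|\le1 .
$$

Keep one $f$ for each value taken by the vector $(\lfloor N\lambda_j(f)\rfloor)_{j\le r}$. At most $(2N+1)^d$ potentials are kept. Since $d$ is fixed, the running time is polynomial, as in Theorem 3.

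Put $R=\mathrm{MEU}-\mathrm{mEU}$. In the proof of Theorem 1, the vector $w$ may now have negative entries. However, the numbers $w\cdot f$, for $f\in\mathcal K$, are still expected utilities of strategies, so $|w\cdot(h_j-h_0)|\le R$. If $g$ is kept in place of $f$, then $|\lambda_j(f)-\lambda_j(g)|\le1/N$ for all $j$, and hence $|w\cdot f-w\cdot g|\le dR/N$. Each pruning thus lowers the largest score by at most $dR/N$. In total, $\mathrm{MEU}-\mathrm E_{\mathcal S}\le ndR/N\le\epsilon R/(1+\epsilon)$, which rearranges to the claim. $\square$

## 5 CONCLUSION

The approximability of influence diagrams of bounded treewidth and cardinality comes down to two facts. The expected utility is linear in each intermediate potential, and in fixed dimension a small subset of any finite set nearly preserves the maxima of linear functions. Arguing from these facts shortens the proof, frees the operation count from the numerical data, and extends to rewards of either sign. As in the earlier schemes, the degree of the polynomial grows exponentially with the treewidth, and we make no claim of practical efficiency.

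## References

[1] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Approximating extent measures of points. *Journal of the ACM*, 51(4):606–635, 2004.

[2] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. In *Proceedings of STOC*, 2004.

[3] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.

[4] C. P. de Campos. New results for the MAP problem in Bayesian networks. arXiv:1007.3884, 2010.

[5] I. Diakonikolas and M. Yannakakis. Succinct approximate convex Pareto curves. In *Proceedings of SODA*, 2008.

[6] J. Eisner. Parameter estimation for probabilistic finite-state transducers. In *Proceedings of ACL*, 2002.

[7] Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.

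[8] R. A. Howard and J. E. Matheson. Influence diagrams. In *Readings on the Principles and Applications of Decision Analysis*. Strategic Decisions Group, 1984.

[9] S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47(9):1235–1251, 2001.

[10] D. D. Mauá and C. P. de Campos. Anytime marginal MAP inference. In *Proceedings of ICML*, 2012. arXiv:1206.6424.

[11] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Solving limited memory influence diagrams. arXiv:1109.1754, 2011.

[12] D. D. Mauá, C. P. de Campos, and M. Zaffalon. The complexity of approximately solving influence diagrams. In *Proceedings of UAI*, 2012. arXiv:1210.4890.

[13] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Updating credal networks is approximable in polynomial time. *International Journal of Approximate Reasoning*, 53(8), 2012.

[14] D. Nanongkai, A. Das Sarma, A. Lall, R. J. Lipton, and J. Xu. Regret-minimizing representative databases. *Proceedings of the VLDB Endowment*, 3(1):1114–1125, 2010.

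[15] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS*, 2000.
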